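# On the Phase Transition of the Bartlett Correction in Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

## Summary

The Bartlett correction rescales a likelihood ratio statistic by its null mean, which is usually replaced by a first-order expansion. We find the necessary and sufficient conditions on the dimension under which each version gives a valid chi-squared approximation for all log-concave exponential families and all linear hypotheses. The two versions have different phase transition boundaries. For a simple hypothesis and sample size $n$, the usual correction fails at dimension $n^2$, as does the uncorrected statistic, and no correction based on finitely many cumulants does better. Rescaling by the exact mean restores Wilks' phenomenon up to dimension $n^3$, and no constant rescaling works beyond that point. With nuisance parameters, a conditional mean attains the optimal boundary. The maximum likelihood estimator also loses its classical accuracy exactly at dimension $n^3$.

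## 1. Introduction

Let $W=-2\log\Lambda_n$ be the likelihood ratio statistic for $f$ restrictions on $d$ parameters, based on $n$ observations. When $d$ is fixed, its null distribution tends to $\chi^2_f$ (Wilks, 1938). Bartlett (1937) proposed rescaling $W$ to have mean $f$, and Lawley (1956) showed that a first-order expansion of the mean suffices for this purpose. Classical theory therefore makes little distinction between the exact and the expanded mean. Numerical work suggests that the distinction matters when there are many parameters (Skovgaard, 2001; Huang et al., 2022).

For increasing $d$, most general results give sufficient conditions for the uncorrected statistic. Portnoy (1988) obtained $d=o(n^{2/3})$ for simple hypotheses in exponential families under moment conditions. Spokoiny (2012) and Anastasiou & Reinert (2020) gave finite-sample bounds for broader classes of models. In logistic regression with Gaussian covariates, the exponent $2/3$ is now known to be sharp (Chardon et al., 2026; Naumov et al., 2026), and a rescaled chi-squared limit appears when $d$ is proportional to $n$ (Sur et al., 2019). Higher-order corrections for a low-dimensional parameter of interest have been studied for independent strata (Sartori, 2003; Bellio et al., 2023) and for dimensions well below $n$ (Tang & Reid, 2020).

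He et al. (2021) found necessary and sufficient conditions, with and without the Bartlett correction, for seven tests on normal means and covariances. In each test the correction enlarges the range of admissible dimensions. Their proofs use explicit moment formulas for $\Lambda_n$, and they asked for corresponding results in general models. In a general model, one would like to know whether the correction still moves the boundary, and how far any rescaling can move it.

We answer these questions for exponential families whose sufficient statistic has a log-concave density. No other assumption is made on the model. First, we give the exact boundaries for the uncorrected statistic, the usual correction and the exact correction, for every $f$. The main finding is that the last two differ, and that the last is the limit of any constant rescaling. Second, we give finite-sample bounds for the bias and fluctuation of $W$. These yield a necessary and sufficient condition for an individual sequence of models.

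The main difficulty is the range $n^2\ll d\ll n^3$. There the information matrix at the estimator need not be comparable with that at the true parameter, so a local quadratic expansion of the likelihood is unavailable. We instead compare the fitted distribution with an auxiliary distribution that has the same mean and a stable covariance. The latter is built by a variant of the stochastic localization of Eldan (2013, 2016). We also use the recently proved Kannan–Lovász–Simonovits inequality (Bizeul et al., 2026, building on work of Song and Zhang; see also Balasubramanian & Kasiviswanathan, 2026) and the variance bound of Letwin (2026).

## 2. Results of Likelihood Ratio Tests

Let $X_1,\ldots,X_n\in\mathbb R^d$ be independent with density

$$p_\theta(x)=\exp\{\theta^{\mathrm T}x-K(\theta)\}h(x),$$

where $h$ is log-concave and $\theta$ ranges over the natural parameter space $\Theta$. The set $\Theta$ is open, and the maximum likelihood estimator $\hat\theta$ exists almost surely for all $n$ and $d$.

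A *problem of size $(d,f)$* consists of such a family, a hypothesis $H_0$ restricting $\theta$ to an affine subspace of codimension $f\in\{1,\ldots,d\}$, and a true value $\theta_0$ satisfying $H_0$. Let $\tilde\theta$ be the maximum likelihood estimator under $H_0$. Let $X^0$ be the linear function of an observation $X$ that is sufficient under $H_0$.

For a random vector $Y$, with cumulants $\kappa$ computed after standardizing its covariance to the identity, define

$$b(Y)=\frac14\sum_l\Big(\sum_i\kappa_{iil}\Big)^2+\frac16\sum_{i,j,l}\kappa_{ijl}^2-\frac14\sum_{i,j}\kappa_{iijj}.$$

The classical Bartlett coefficient is $b(\theta)=b(X)-b(X^0)$, evaluated under $p_\theta$ (McCullagh & Cox, 1986). We consider $\rho W$ for three choices of $\rho$.

(i) *No correction:* $\rho=1$.

(ii) *The usual Bartlett correction:* $\rho=\{1+b(\tilde\theta)/(nf)\}^{-1}$.

(iii) *The exact Bartlett correction:* $\rho=f/E(W\mid\tilde\theta)$. By sufficiency, this factor involves no unknown parameter. For a simple hypothesis it equals $f/E(W)$.

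Write $\chi^2_f(\alpha)$ for the upper $\alpha$-quantile of $\chi^2_f$. We say that the chi-squared approximation *holds* along a sequence of problems if, as $n\to\infty$,

$$\sup_{\alpha\in(0,1)}\big|\mathrm{pr}\{\rho W>\chi^2_f(\alpha)\}-\alpha\big|\to0 .$$

**Theorem 1.** *Let $1\le f\le d$ be arbitrary sequences indexed by $n$. The chi-squared approximation holds for every sequence of problems of size $(d,f)$ if and only if $d/d^*\to0$, where $d^*$ is listed below.*

| | Boundary $d^*$ | Condition for fixed $f$ | Condition for $f=d$ |
|---|---|---|---|
| (i) No correction | $nf^{1/2}$ | $d=o(n)$ | $d=o(n^2)$ |
| (ii) Usual correction | $\min(nf,\ n^{4/3}f^{1/3})$ | $d=o(n)$ | $d=o(n^2)$ |
| (iii) Exact correction | $\min(nf,\ n^{3/2}f^{1/2})$ | $d=o(n)$ | $d=o(n^3)$ |

*Row (iii) also holds for $\rho=f/E(W)$. If its condition fails, there is a sequence of problems for which the approximation fails with every sequence of constants $\rho$.*

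The three regions are nested. For example, $f=n$ gives the boundaries $n^{3/2}$, $n^{5/3}$ and $n^2$. The usual correction enlarges the region when $1\ll f\ll n^2$, but gains nothing for simple hypotheses. Row (iii) describes exactly when the null distribution is guaranteed to be a rescaled chi-squared distribution, even if the scale may depend on $\theta_0$.

The sufficiency in Theorem 1 rests on the following bounds. Let $Q$ be the squared norm of the standardized efficient score at $\theta_0$; see (A.1). It has mean $f$, and is approximately $\chi^2_f$ in every dimension.

**Theorem 2.** *There is a universal constant $C$ such that, for every problem with $n\ge C\log^2(2d)$,*

$$|E(W)-f|\le C\,\frac dn, \tag{1}$$

$$E\big|W-E(W)-(Q-f)\big|\le C\Big\{\Big(\frac dn\Big)^{1/2}+\frac d{n^{3/2}}\Big\}, \tag{2}$$

$$\Big|E(W)-f-\frac{b(\theta_0)}n\Big|\le C\Big\{\Big(\frac dn\Big)^{1/2}+\frac{d^{3/2}}{n^2}\Big\}. \tag{3}$$

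*With probability at least $1-C/n$, (3) also holds with $b(\tilde\theta)$ in place of $b(\theta_0)$.*

Comparing the right-hand sides with $f^{1/2}$ gives rows (i), (iii) and (ii), respectively. Theorem 2 also describes the approximation bias in a given sequence of problems. Let $\bar\Phi$ be the standard normal tail function and let $\bar\Phi(z_\alpha)=\alpha$.

**Corollary 1.** *Consider any sequence of problems satisfying the condition in row (iii). The uncorrected approximation holds if and only if $E(W)-f=o(f^{1/2})$. If $f\to\infty$, then for each $\alpha\in(0,1)$,*

$$\mathrm{pr}\{W>\chi^2_f(\alpha)\}=\bar\Phi\Big\{z_\alpha-\frac{E(W)-f}{(2f)^{1/2}}\Big\}+o(1).$$

*Under the condition in row (ii), $E(W)-f$ may be replaced by $b(\theta_0)/n$ in both statements.*

## 3. Examples

Three explicitly solvable examples explain the boundaries and prove their necessity. They are perturbations of the model of Neyman & Scott (1948).

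Let $2\le k\le d-1$. Take independent $y\sim N(0,I_k)$, a standard exponential variable $e$, and a centred log-concave variable $\xi$, possibly zero. Put

$$u=|y|^2/2+e,\qquad v=k^{-1/2}(u-k/2-1)+\xi .$$

The density of $(y,u)$ is proportional to $\exp(-u)1(u>|y|^2/2)$, so $(y,v)$ is log-concave. Its cumulant generating function at $(\lambda,\sigma)$ is

$$\frac{|\lambda|^2}{2(1-\sigma k^{-1/2})}+\psi(\sigma),$$

where

$$\psi(\sigma)=-(k/2+1)\{\log(1-\sigma k^{-1/2})+\sigma k^{-1/2}\}+\log E\exp(\sigma\xi).$$

Append independent standard normal coordinates to reach dimension $d$, and take the exponential family generated by this distribution, with $\theta_0=0$. Let $H_0$ set $\sigma$ and $f-1$ other coordinates of $\theta$ to zero.

For given $\sigma$, the likelihood is maximized at $\lambda=(1-\sigma k^{-1/2})\bar y$. Hence, with $\psi^*$ the Legendre transform of $\psi$,

$$W=\chi^2_{f-1}+V,\qquad V=2n\psi^*(w),\qquad w=\bar v-\frac{|\bar y|^2}{2k^{1/2}}=\frac{S-N}{2nk^{1/2}}+\bar\xi . \tag{4}$$

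Here $N=n(k+2)$ and $S=\sum_i|y_i-\bar y|^2+2\sum_ie_i\sim\chi^2_{N-k}$. In particular,

$$w=-\beta+O_p(n^{-1/2}),\qquad \beta=k^{1/2}/(2n).$$

The two summands of $W$ and the estimator $\tilde\theta$ are mutually independent. All null distributions are affine images of one another, and $X^0$ is normal. Thus the factors in (ii) and (iii) are constants in these examples.

(I) *Bias.* Take $\xi=0$. Then $V=S-N-N\log(S/N)$, which is close to a noncentral $\chi^2_1$ variable with noncentrality $k/(2n)$.

(II) *Skewness.* Let $\xi+1$ be standard exponential. The usual correction removes the quadratic part of $2n\psi^*(-\beta)$. For small $\beta$ it leaves a term of order $n\beta^3\asymp k^{3/2}/n^2$.

(III) *A random scale.* Let $k\le d-2$ and $f\ge2$. Replace one appended coordinate by a variable $t$, where $(\xi,t)$ has the log-concave density proportional to $\exp\{-t-\xi^2/(2t)\}$ on $t>0$. Then

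$$E\exp(\sigma\xi+rt)=(1-r-\sigma^2/2)^{-3/2}.$$

Let $H_0$ set $\sigma$, $r$ and $f-2$ other coordinates to zero. For given $\sigma$, the likelihood is maximized at $r=1-3/(2\bar t)-\sigma^2/2$. Write $\psi_0$ for the function $\psi$ of Example (I). We obtain $W=\chi^2_{f-2}+V$, with the same independence and invariance properties, where

$$V=2nJ(w,\bar t)+n\{2\bar t-3-3\log(2\bar t/3)\},\qquad J(w,t)=\sup_\sigma\{\sigma w-\psi_0(\sigma)-t\sigma^2/2\}. \tag{5}$$

The bias of order $k/n$ now depends on $\bar t$, which fluctuates by $n^{-1/2}$. This produces the term $d/n^{3/2}$ in (2). When $k\gg n^2$, the variance of $v$ under $\hat\theta$ is of order $k/n^2$, although it is bounded under $\theta_0$.

## 4. Results of Other Procedures

One might try to close the gap between rows (ii) and (iii) by expanding the mean to higher order. No fixed order passes dimension $n^2$.

**Theorem 3.** *Fix an integer $q$, and suppose that $d/n^2\not\to0$. There are two sequences of problems of size $(d,f)$ with the following properties.*

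*(i) Their cumulants up to order $q$ agree at every null parameter value, and within each problem the null distributions are affine images of one another.*

*(ii) No sequence of constants $\rho$ makes the chi-squared approximation hold for both.*

Any affine-invariant factor computed from the cumulants of order at most $q$ at $\tilde\theta$ is the same constant in the two problems. It therefore fails in at least one of them.

The method behind Theorem 2 also locates the phase transition in estimation.

**Theorem 4.** *Let $d\to\infty$. The relation*

$$n(\hat\theta-\theta_0)^{\mathrm T}\nabla^2K(\theta_0)(\hat\theta-\theta_0)=d\{1+o_p(1)\}$$

*holds for every sequence of log-concave exponential families and true values if and only if $d/n^3\to0$.*

## 5. Discussion

For a simple hypothesis, $W$ can pass through three phases. Below dimension $n^2$ it is chi-squared. Between $n^2$ and $n^3$ it is a rescaled chi-squared variable, whose scale is not determined by finitely many cumulants. Beyond $n^3$ its fluctuations can be too large for any rescaling.

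These boundaries are uniform over the class, and particular models can do better. For example, group $m=n(p+1)$ observations from $N_p(0,\Sigma)$ into $n$ blocks. The scatter matrices of the blocks form a log-concave exponential family. For every linear hypothesis on $\Sigma^{-1}$ with $f\asymp p^2$, Theorem 1 gives the sufficient conditions $p=o(m^{1/2})$ without correction and $p=o(m^{3/5})$ with the exact correction. The first matches the covariance boundary of He et al. (2021). For their particular tests, exact formulas give the better corrected boundary $m^{2/3}$, which our theorem does not recover.

We have not addressed the computation of $E(W\mid\tilde\theta)$, which requires integration over a log-concave conditional distribution. Discrete families and curved hypotheses are also outside our scope.

---

# Supplementary Material

Section A proves the finite-sample bounds for a simple hypothesis. Section B derives the theorems. The lemmas are proved in Section C.

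## A. Proof for a Simple Hypothesis

### A.1. Notation and cited results

The letters $c,C$ denote positive universal constants. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm and $D(\cdot\,\|\,\cdot)$ for relative entropy. A distribution is *isotropic* if it has mean zero and covariance $I$.

After an affine change of coordinates, $\theta_0=0$, the true distribution $\mu$ is isotropic, $K(\theta)=\log E\exp(\theta^{\mathrm T}X)$, and $H_0$ restricts $\theta$ to the range of an orthogonal projection $P$. Write $\mu_\theta$ for the member of the family with parameter $\theta$, and $\kappa_k(\theta)=\nabla^kK(\theta)$.

Let $F$ be the Legendre transform of $K$, and put $R=2nF(\bar X)-n|\bar X|^2$. Define $F_P$ and $R_P$ in the same way from $PX$, on the range of $P$. Then $\hat\theta=\nabla F(\bar X)$, $\tilde\theta=\nabla F_P(P\bar X)$ and

$$W=Q+R-R_P,\qquad Q=n|(I-P)\bar X|^2. \tag{A.1}$$

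Log-concavity is preserved by linear maps, convolution and exponential tilting. We use the following results, in which $Y$ is isotropic and log-concave with density $p$.

* **(F1)** For locally Lipschitz $g$, $\mathrm{var}\,g(Y)\le C_0E|\nabla g(Y)|^2$ with $C_0$ universal (Bizeul et al., 2026, Theorem 1.1). Equivalently, $E|g(Y)-Eg(Y)|\le CE|\nabla g(Y)|$ (see Milman, 2009).
* **(F2)** For symmetric $B$, $\mathrm{var}(Y^{\mathrm T}BY)\le8\|B\|^2$ (Letwin, 2026, Theorem 1.2).
* **(F3)** If $B\succ0$, a density equal to $\exp(-y^{\mathrm T}By/2)$ times a log-concave function has covariance at most $B^{-1}$ (Brascamp & Lieb, 1976).
* **(F4)** If $|v|\le1/9$, then $p(v)\ge e^{-Cd}\sup p$ (Lovász & Vempala, 2007, Theorem 5.14).

**Proposition A.1.** *Let $n\ge C\log^2(2d)$ and $\epsilon=n^{-1/4}+d^{1/2}/n$. Then*

*(a) $E|\hat\theta-\bar X|\le C(d^{1/2}/n+d/n^2)$;*

*(b) $E|R-ER|\le C\{(d/n)^{1/2}+d/n^{3/2}\}$;*

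*(c) $|ER|\le Cd/n$;*

*(d) $|ER-b(X)/n|\le Cd\epsilon/n$.*

We first record crude bounds that allow us to discard rare events.

**Lemma 1.** *The total variation distance between $X$ and $X+v$ is at most $Cd|v|$. For $n\ge10$, $E\{F(\bar X)^2+|\nabla F(\bar X)|^2\}\le(Cnd)^C$.*

When $n\ge C\log^2(2d)$, an event of probability at most $Cd^4\exp(-cn^{1/2})$ contributes $O(n^{-10})$ to the mean of any variable with second moment at most $(Cnd)^C$. We call such contributions *negligible*.

We may also assume that $\mu$ is *regular*, meaning that its density is $e^{-U}$ with $U$ smooth and $aI\preceq\nabla^2U\preceq a^{-1}I$ for some $a>0$. To see this, multiply the density by $\exp(-\delta|y|^2/2)$, normalize, convolve with $N(0,\delta I)$ and standardize. As $\delta\to0$, the functions $K$ converge with all derivatives, locally uniformly on $\Theta$. Hence $F$, $F_P$ and their gradients converge locally uniformly in the interiors of the supports. Lemma 1 gives uniform integrability, so all the bounds pass to the limit.

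The next lemma embeds $\bar X$ in a martingale. Related constructions appear in Eldan et al. (2020) and, for part (ii), in Courtade et al. (2019).

**Lemma 2.** *Let $\mu$ be regular and put $t_0=(2C_0+5)/n$.*

*(i) There are a continuous square-integrable martingale $M$ and a stopping time $T$ such that $M_0=0$, $M_t=\bar X$ for $t\ge T$, and $\mathrm d\langle M\rangle_t=\Gamma_t\,\mathrm dt$ with $0\preceq\Gamma_t\preceq I$. Moreover,*

$$\mathrm{pr}(T>t_0)\le Cd\exp(-cn^{1/2}),\qquad E\|\langle M\rangle_T-I/n\|^2\le Cd/n^3 .$$

*(ii) There is a matrix function $\Xi$ with $E\{Xg(X)\}=E\{\Xi(X)\nabla g(X)\}$ for Lipschitz $C^1$ functions $g$. It satisfies $E\,\Xi(X)=I$ and $E|\Xi(X)^{\mathrm T}v|^2\le C|v|^2$ for all $v$.*

For a tensor $S$ of order at least two, split its indices into two nonempty groups and regard it as a matrix. Let $\|S\|_*$ be the largest operator norm over all splits. Square brackets denote contraction with a vector or matrix. Directly from the definition,

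$$\|S\|_*\le\|S\|\le d^{1/2}\|S\|_*,\qquad \|S[B]\|\le\|S\|_*\|B\|,$$

the last bound holding whenever at least one index of $S$ remains free. Put

$$\Delta(\theta)=\max_{2\le k\le4}\|\kappa_k(\theta)-\kappa_k(0)\|_* .$$

**Lemma 3.** *(i) The cumulant tensors of orders $2$ to $6$ of an isotropic log-concave distribution have $\|\cdot\|_*\le C$. In particular, $|b(X)|\le Cd$.*

*(ii) If $\Delta(\theta)\le1/2$ and $x=\nabla K(\theta)$, then $\|\kappa_k(\theta)\|_*+\|\nabla^kF(x)\|_*\le C$ for $2\le k\le6$, and*

$$\|\nabla^4F(x)-\nabla^4F(0)\|_*\le C\Delta(\theta),\qquad |b(\theta)-b(0)|\le Cd\,\Delta(\theta).$$

**Lemma 4.** *Let $S_t$ be a predictable tensor of order $3$, $4$ or $5$ with $\|S_t\|_*\le C$, and let $L_t=\int_0^tS_s[\mathrm dM_s]$. Then $E\|L_t\|^2\le Cdt$, and for $u>0$,*

$$\mathrm{pr}\Big(\sup_{t\le t_0}\|L_t\|_*\ge u\Big)\le Cd^4\exp(-cnu^2).$$

### A.2. Proof of Proposition A.1 (a)–(c)

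*Step 1: an auxiliary distribution with mean $M_t$.* Let $\nu_t$ have density

$$p_t(y)\propto\exp(\vartheta_t^{\mathrm T}y-y^{\mathrm T}B_ty/2)$$

with respect to $\mu$. Its mean $a_t$ and covariance $A_t$ are smooth functions of $(\vartheta_t,B_t)$. Starting from $\vartheta_0=0$ and $B_0=0$, solve

$$\mathrm dB_t=A_t^{-1}\Gamma_tA_t^{-1}\,\mathrm dt,\qquad \mathrm d\vartheta_t=A_t^{-1}\,\mathrm dM_t+(\mathrm dB_t)a_t .$$

Stop all processes at

$$\tau=t_0\wedge\inf\{t:\|A_t-I\|_{\rm op}\ge1/2\}.$$

Itô's formula gives

$$\mathrm dp_t(y)=p_t(y)(y-a_t)^{\mathrm T}A_t^{-1}\,\mathrm dM_t. \tag{A.2}$$

Integrating against $y$ shows that $a_t=M_t$. The coefficients are thus bounded by $C(1+|M_t|)$, so the solution does not explode before $\tau$. Also $0\preceq B_t\preceq4tI$, so $\nu_t$ is regular and log-concave.

Integrating (A.2) against $yy^{\mathrm T}$ gives

$$A_t-I=L_t-\langle M\rangle_t,\qquad L_t=\int_0^t\kappa_3(\nu_s)[A_s^{-1}\,\mathrm dM_s], \tag{A.3}$$

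where $\kappa_3(\nu_s)$ is the third cumulant of $\nu_s$. Lemmas 3 and 4 imply

$$E\|L_t\|^2+E\|A_t-I\|^2\le Cd/n,\qquad \mathrm{pr}(\tau<t_0)\le Cd^4e^{-cn}.$$

On the event $\mathcal E=\{T\le t_0=\tau\}$ we have $M_\tau=\bar X$. Contributions from its complement are negligible.

Put $\eta_t=\vartheta_t-B_tM_t$. In terms of $z=y-M_t$, the function $\log p_t$ equals $\eta_t^{\mathrm T}z-z^{\mathrm T}B_tz/2$ plus a constant. Since $\mathrm d\eta_t=(A_t^{-1}-B_t)\,\mathrm dM_t$,

$$E|\eta_\tau-M_\tau|^2\le E\int_0^\tau\|A_t^{-1}-I-B_t\|^2\,\mathrm dt\le Cd/n^2. \tag{A.4}$$

*Step 2: comparison with the fitted distribution.* Let $\pi_t=\mu_{\nabla F(M_t)}$. It has mean $M_t$ and covariance $\{\nabla^2F(M_t)\}^{-1}$. Define

$$G_t=D(\nu_t\|\pi_t)=D(\nu_t\|\mu)-F(M_t)\ge0 .$$

By (A.2),

$$\mathrm dD(\nu_t\|\mu)=\big\{\eta_t-\tfrac12A_t^{-1}\kappa_3(\nu_t)[B_t]\big\}^{\mathrm T}\mathrm dM_t+\tfrac12\mathrm{tr}(A_t^{-1}\Gamma_t)\,\mathrm dt. \tag{A.5}$$

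The stochastic integral is a square-integrable martingale by (A.4) and Lemma 3. Applying Itô's formula also to $F(M_t)$, we find that $G_t$ has drift

$$\tfrac12\mathrm{tr}\big[\{A_t^{-1}-\nabla^2F(M_t)\}\Gamma_t\big].$$

We have no operator norm bound on $\nabla^2F(M_t)$ or its inverse. However, only an upper bound on the drift is needed, and the following one-sided inequality provides it. Its proof uses Gaussian tilts together with (F2), as do Brazitikos & Milman (2026) in their work on small-ball probabilities. The subscript $+$ denotes the positive part of a symmetric matrix.

**Lemma 5.** *Let $\pi$ be regular with covariance $\Sigma$. If $\nu$ has the same mean and covariance $A$, then*

$$\|(I-A^{1/2}\Sigma^{-1}A^{1/2})_+\|^2\le C\,D(\nu\|\pi).$$

The matrix $A_t^{-1/2}\Gamma_tA_t^{-1/2}$ is positive semidefinite and has norm at most $2d^{1/2}$. By Lemma 5, the drift of $G_t$ is therefore at most $C(dG_t)^{1/2}$.

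Stop $G$ further so that it and its martingale part are bounded, and let $g=\sup_{t\le t_0}EG_t$. Since $G_0=0$, we have $g\le Ct_0(dg)^{1/2}$. Removing the extra stopping by Fatou's lemma gives

$$EG_\tau\le Cd/n^2. \tag{A.6}$$

*Step 3: from entropy to the estimator.*

**Lemma 6.** *Let $\nu$ be regular, with mean $x$ and covariance $A$ satisfying $\|A-I\|_{\rm op}\le1/2$. Let $\pi$ be a probability measure with $\mathrm d\pi/\mathrm d\nu\propto\exp(w^{\mathrm T}z+z^{\mathrm T}Bz/2)$, where $z=y-x$ and $B\succeq0$. With $G=D(\nu\|\pi)$,*

$$|w|\le C(G^{1/2}+G+\|B\|).$$

Apply this to $\nu_\tau$ and $\pi_\tau$, for which $w=\nabla F(M_\tau)-\eta_\tau$ and $\|B_\tau\|\le Cd^{1/2}/n$. By (A.4) and (A.6),

$$E|\nabla F(M_\tau)-M_\tau|\le C(d^{1/2}/n+d/n^2).$$

Together with Lemma 1, this proves (a).

As a function of the isotropic log-concave vector $n^{1/2}\bar X$, the variable $R$ has gradient $2n^{1/2}(\hat\theta-\bar X)$. Thus (b) follows from (a) and (F1).

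*Step 4: the mean.* By (A.5),

$$E\{2F(M_\tau)-|M_\tau|^2\}=E\int_0^\tau\mathrm{tr}\{(A_t^{-1}-I)\Gamma_t\}\,\mathrm dt-2EG_\tau .$$

By (A.3),

$$A_t^{-1}-I=-L_t+\langle M\rangle_t+(A_t-I)^2A_t^{-1}.$$

The last two terms contribute $O(d/n^2)$ to the expected integral. Since $L$ is a bounded martingale with mean zero, integration by parts gives

$$E\int_0^\tau\mathrm{tr}(L_t\Gamma_t)\,\mathrm dt=E\,\mathrm{tr}\{L_\tau(\langle M\rangle_\tau-I/n)\}.$$

On $\mathcal E$ we have $\langle M\rangle_\tau=\langle M\rangle_T$. Lemma 2 bounds the absolute value of the last display by $C(d/n)^{1/2}(d/n^3)^{1/2}=Cd/n^2$.

Finally, $M_\tau$ is a conditional expectation of $\bar X$, and $F$ is convex and nonnegative. By Jensen's inequality and Lemma 1, replacing $M_\tau$ by $\bar X$ changes the means negligibly. This proves (c). $\square$

### A.3. Proof of Proposition A.1 (d)

If $\epsilon$ exceeds a small universal constant, then (d) follows from (c) and $|b(X)|\le Cd$. Otherwise the cumulants are stable along the path of estimators.

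**Lemma 7.** *For any orthogonal projection $P$, let $\theta_t=\nabla F_P(PM_t)$. There is a universal $C_1$ such that, if $C_1\epsilon\le1/2$, the stopping time*

$$\zeta=t_0\wedge\inf\{t:\Delta(\theta_t)\ge C_1\epsilon\}$$

*satisfies $\mathrm{pr}(\zeta<t_0)\le Cd^4\exp(-cn^{1/2})$.*

Apply the lemma with $P=I$. Let $F_4$ be the Taylor polynomial of $F$ of degree four at zero, and put

$$\tilde F=F-F_4,\qquad u_k=\sup_t\{E\|\nabla^k\tilde F(M_{t\wedge\zeta})\|^2\}^{1/2}.$$

Up to time $\zeta$, Lemma 3 gives $\|\nabla^4\tilde F\|_*\le C\epsilon$ and $\|\nabla^5\tilde F\|_*+\|\nabla^6\tilde F\|_*\le C$. In particular, $u_5\le Cd^{1/2}$.

The process $\nabla^k\tilde F(M_t)$ has martingale differential $\nabla^{k+1}\tilde F[\mathrm dM_t]$ and drift $\nabla^{k+2}\tilde F[\Gamma_t]/2$. Using $\|\Gamma_t\|\le d^{1/2}$, we obtain in turn

$$u_4\le t_0^{1/2}u_5+Ct_0d^{1/2}\le C(d/n)^{1/2},$$

$$u_3\le t_0^{1/2}u_4+Ct_0d^{1/2}\le Cd^{1/2}/n,$$

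$$u_2\le t_0^{1/2}u_3+Ct_0d^{1/2}\epsilon\le Cd^{1/2}\epsilon/n .$$

The same argument shows that $u_1<\infty$. Hence

$$|E\tilde F(M_\zeta)|\le t_0d^{1/2}u_2\le Cd\epsilon/n^2.$$

As in Step 4, $M_\zeta$ may be replaced by $\bar X$ with negligible error.

It remains to compute $EF_4(\bar X)$. At zero, $\nabla^2F=I$, $\nabla^3F=-\kappa_3$, and

$$(\nabla^4F)_{ijkl}=-\kappa_{ijkl}+\sum_r(\kappa_{ijr}\kappa_{klr}+\kappa_{ikr}\kappa_{jlr}+\kappa_{ilr}\kappa_{jkr}).$$

Inserting the moments of $\bar X$ gives

$$2nEF_4(\bar X)=d+\frac{b(X)}n+\frac{\langle\nabla^4F(0),\kappa_4(0)\rangle}{12n^2}.$$

The last term is $O(d/n^2)$ by Lemma 3. This proves (d). $\square$

## B. Proofs of the Theorems

### B.1. Proof of Theorem 2

Apply Proposition A.1 to $X$ and to $PX$, and use (A.1). Parts (c) and (b) give (1) and (2). Part (d) gives (3), because

$$d\epsilon/n=d/n^{5/4}+d^{3/2}/n^2,$$

and $d/n^{5/4}$ is the geometric mean of $(d/n)^{1/2}$ and $d^{3/2}/n^2$.

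If $C_1\epsilon\le1/2$, Lemmas 2, 3 and 7 give $|b(\tilde\theta)-b(0)|\le Cd\epsilon$ with probability at least $1-C/n$. Otherwise this inequality follows from $|b(\theta)|\le Cd$. The last assertion follows. $\square$

### B.2. Proofs of sufficiency in Theorem 1 and of Corollary 1

**Lemma 8.** *For arbitrary sequences $(d,f)$, the Kolmogorov distance between $Q$ and $\chi^2_f$ tends to zero as $n\to\infty$. If $d\le n^3$ and $n\ge C$, then*

$$E|E(Q\mid P\bar X)-f|\le Cf^{1/2}n^{-1/4}.$$

Each condition in Theorem 1 implies that of row (iii), which implies $d=o(n^3)$. Put $m=E(W)-f$. By Theorem 2,

$$m=o(f),\qquad W=Q+m+o_p(f^{1/2}), \tag{B.1}$$

and the remainder is also $o(f^{1/2})$ in mean.

Each factor has the form $\rho=f/(f+\hat m)$ with $\hat m=m+o_p(f^{1/2})$. In row (i) this follows from (1), and in row (ii) from the last assertion of Theorem 2. In row (iii), condition (B.1) on $P\bar X$, which is a one-to-one function of $\tilde\theta$, and use Lemma 8. For $\rho=f/E(W)$ we have $\hat m=m$. In all cases,

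$$\rho W=f+\rho(W-f-\hat m)=Q+o_p(f^{1/2}).$$

An interval of length $\delta f^{1/2}$ has $\chi^2_f$-probability at most $C\delta^{1/2}$, uniformly in $f$. Lemma 8 therefore proves sufficiency.

When $f\to\infty$, Corollary 1 follows from (B.1), (3) and the asymptotic normality of $(Q-f)/(2f)^{1/2}$. Along a subsequence with bounded $f$ we have $d=o(n)$, so $m\to0$, $b(\theta_0)/n\to0$ and the approximation holds. $\square$

### B.3. Proof of necessity in Theorem 1

We use the examples of §3 and pass to subsequences freely. In this subsection and the next, constants may depend on the sequences.

Suppose that $f\to\infty$ and that the approximation holds in one of the examples, with constants $\rho\to1$. The last condition is automatic if $V=o_p(f)$. Then $(W-f/\rho)/(2f)^{1/2}$ is asymptotically standard normal. So is the standardized chi-squared summand, which is independent of $V$. Taking characteristic functions, we obtain

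$$V=f(1/\rho-1)+o_p(f^{1/2}). \tag{B.2}$$

In Example (I) with $k\ge cn$, we have $S/N-1=O_p(1/n)$. Thus

$$V=(Z_n-\delta_n)^2\{1+O_p(1/n)\},\qquad \delta_n^2=\frac{k^2}{2N}\sim\frac k{2n}, \tag{B.3}$$

where $Z_n=(S-N+k)/(2N)^{1/2}$ is asymptotically standard normal.

*Row (i).* Suppose that $d\ge cnf^{1/2}$. Use Example (I) with $k\sim2\gamma nf^{1/2}$, for a small fixed $\gamma>0$. If $f$ is constant, $W$ has a noncentral chi-squared limit. If $f\to\infty$, then $V/f^{1/2}\to\gamma$ in probability, which contradicts (B.2) with $\rho=1$.

*Row (iii).* Suppose that $d\ge c\min(nf,n^{3/2}f^{1/2})$. We show that no constants $\rho$ work. This suffices, since the exact correction is constant in the examples.

*Case 1: $f=O(n)$.* Then $d\ge cnf$. Use Example (I) with $k\sim2\gamma nf$. By (B.3),

$$W=\chi^2_{f-1}+(Z_n-\delta_n)^2+o_p(f^{1/2}),\qquad \delta_n^2\sim\gamma f .$$

If $f$ is constant, the limit is noncentral chi-squared. Its ratio of variance to squared mean is $(2/f)(1+2\gamma)/(1+\gamma)^2<2/f$, so it is not a multiple of $\chi^2_f$.

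If $f\to\infty$, then $W/f\to1+\gamma$ in probability, which forces $\rho\to(1+\gamma)^{-1}$. After centring, $\rho W/(2f)^{1/2}$ is then asymptotically normal with variance $(1+2\gamma)/(1+\gamma)^2\ne1$.

*Case 2: $f/n\to\infty$.* Use Example (III) with $k\sim\gamma n^{3/2}f^{1/2}$. Then $\beta\to\infty$ and $n^{1/2}\beta^2\asymp f^{1/2}$.

On the negative half-line, $0<\psi_0''\le1$. Hence, for $w<0$ and $1\le t\le2$, the maximizer $\hat\sigma$ in (5) is negative and

$$|w|/3\le|\hat\sigma|\le|w|,\qquad \partial_wJ=\hat\sigma,\qquad \partial_tJ=-\hat\sigma^2/2. \tag{B.4}$$

The variable $n^{1/2}(\bar t-3/2)$ has a nondegenerate normal limit, so the second term of $V$ in (5) is $O_p(1)$. It follows that $V=O_p(n\beta^2)=o_p(f)$ and

$$V=2nJ(-\beta,\bar t)+O_p(n^{1/2}\beta)=2nJ(-\beta,\bar t)+o_p(f^{1/2}).$$

As a function of $n^{1/2}(\bar t-3/2)$, the leading term has slope at most $-n^{1/2}\beta^2/9\le-cf^{1/2}$ when $1\le\bar t\le2$. It is therefore not within $o_p(f^{1/2})$ of any constant. This contradicts (B.2).

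*Row (ii).* If $d/(nf)\not\to0$, the preceding argument applies, since the usual correction is also constant in the examples. We may thus assume that $d=o(nf)$ and $d^3\ge cn^4f$. These imply $f\to\infty$ and $d/n\to\infty$.

Use Example (II) with $k=d-1$, and put $s^2=\psi''(0)=3/2+1/k$. For $\sigma\le0$,

$$\psi''(\sigma)\le s^2-1+(1+|\sigma|)^{-2}\le s^2-c\min(|\sigma|,1).$$

Integrate twice, and take $\sigma=w/s^2$ in the definition of $\psi^*$. For $w\le0$ this gives

$$\psi^*(w)\ge w^2/(2s^2)+c\min(|w|^3,w^2).$$

The only nonzero mixed cumulants of orders three and four are $\kappa(y_i,y_i,v)=k^{-1/2}$ and $\kappa(y_i,y_i,v,v)=2/k$, where $y_i$ here denotes a coordinate of $y$. The cumulants of $v$ are bounded. Consequently $b=k/(4s^2)+O(k^{1/2})$, and $\rho\to1$.

Since $n^{1/2}\beta\to\infty$ and $n^{1/2}\beta=o(f^{1/2})$, equation (4) yields

$$V-b/n\ge cn\min(\beta^3,\beta^2)+o_p(f^{1/2}).$$

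By assumption $n\beta^3\ge cf^{1/2}$. If $\beta>1$, then also $n\beta^2\ge k^{1/2}/2\ge cf^{1/2}$. This contradicts (B.2), because $f(1/\rho-1)=b/n$. $\square$

### B.4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* If $d/(nf)\not\to0$, take both sequences equal to the one constructed for row (iii). Otherwise we may assume that $d=o(nf)$ and $d\ge cn^2$, so that $f\to\infty$. Use (4) with $k=d-1$, so that $\beta\ge c$, and with two choices of $\xi$.

Let $\xi_1$ be standard normal. Let $Y$ have the Gauss–Hermite quadrature distribution with $q+1$ nodes. It is bounded and matches the first $2q+1$ standard normal moments. The quadrature remainder formula gives $E\exp(\sigma Y)<\exp(\sigma^2/2)$ for $\sigma\ne0$.

Put $\xi_2=aZ+(1-a^2)^{1/2}Y$, where $Z$ is an independent standard normal variable and $a<1$ satisfies $(1-a^2)\max Y^2\le a^2$. The negative log density of $\xi_2$ has second derivative

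$$a^{-2}-a^{-4}(1-a^2)\,\mathrm{var}(Y\mid\xi_2)\ge0,$$

so $\xi_2$ is log-concave. The two problems satisfy (i).

Let $\psi_1,\psi_2$ be the corresponding functions $\psi$. Both have second derivative at least $a^2$. Hence

$$V_j=2n\psi_j^*(-\beta)+O_p(n^{1/2}\beta)=2n\psi_j^*(-\beta)+o_p(f^{1/2}),\qquad V_j=o_p(f).$$

For $|\sigma|$ bounded away from zero, $\psi_1(\sigma)-\psi_2(\sigma)\ge c\sigma^2$. The maximizer defining $\psi_1^*(-\beta)$ has $|\sigma|\ge\beta/2$, since $\psi_1''\le2$ on the negative half-line. Therefore

$$2n\{\psi_2^*(-\beta)-\psi_1^*(-\beta)\}\ge cn\beta^2\ge cd^{1/2}\ge cf^{1/2}.$$

Thus (B.2) cannot hold for both problems with the same $\rho$. $\square$

*Proof of Theorem 4.* If $d=o(n^3)$, Proposition A.1(a) gives $|\hat\theta-\bar X|=o_p\{(d/n)^{1/2}\}$. By (F2), $n|\bar X|^2/d\to1$ in probability. This proves sufficiency.

If $d\ge cn^3$ along a subsequence, use Example (III) with $k=d-2$. The information matrix at zero is diagonal. By (B.4), with probability tending to one, $\hat\sigma<0$, $|\hat\lambda|\ge|\bar y|$ and

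$$|\hat r|=|1-3/(2\bar t)-\hat\sigma^2/2|\ge cd/n^2 .$$

The quadratic form in the theorem, divided by $d$, is then at least $1+cd/n^3+o_p(1)$. $\square$

## C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

Let $p$ be the density of $X$, and let $0<\delta\le1/2$ and $|v|\le1/9$. By log-concavity and (F4),

$$p\{(1-\delta)z+\delta v\}\ge e^{-Cd\delta}p(z). \tag{C.1}$$

Thus $(X-\delta v)/(1-\delta)$ has density at least $(1-Cd\delta)p$, and is within $Cd\delta$ of $X$ in total variation. Comparing $|v|=1/9$ with $v=0$ proves the first assertion.

We have $\mathrm{pr}(|X|^2>d/\delta)\le\delta$. Bounding the volume of the corresponding ball shows that $p(X)\ge\delta(4d/\delta)^{-d/2}$ with probability at least $1-2\delta$. By the total variation bound, the same inequality holds at $z=X/(1-\delta)$ with probability at least $1-Cd\delta$. On that event, (C.1) gives $p\ge\exp\{-Cd\log(2d/\delta)\}$ within distance $\delta/9$ of $X$.

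For any $\nu$ with mean $x$, $F(x)\le D(\nu\|\mu)$. Taking $\nu$ uniform on a cube of half-side $\delta/(18d^{1/2})$ shows that

$$\mathrm{pr}\Big\{\sup_{|v|\le\delta/18}F(X+v)>Cd\log(2d/\delta)\Big\}\le Cd\delta .$$

In particular $EF(X)^4\le Cd^8$, and convexity bounds $EF(\bar X)^2$.

Define $H(x)=\inf_{r>0}r^{-1}\{1+\sup_{|v|\le r}F(x+v)\}$. The last display gives $\mathrm{pr}\{H(X)>u\}\le Cd^2u^{-1/2}$. Hence $E\min_{i\le10}H(X_i)^4\le Cd^{16}$. By convexity and $F\ge0$, for every $i$ and $v$,

$$v^{\mathrm T}\nabla F(\bar X)\le nF(\bar X+v/n)\le F(X_i+v)+\sum_jF(X_j).$$

Therefore $|\nabla F(\bar X)|\le\{1+\sum_jF(X_j)\}\min_iH(X_i)$. The Cauchy–Schwarz inequality completes the proof. $\square$

### C.2. Proof of Lemma 2

Let $(Y_r)_{r\le0}$ be the stationary diffusion with generator $\mathcal L=\sum_j\partial_j^2-\nabla U^{\mathrm T}\nabla$, and let $\mathcal P_s$ be its semigroup. Let $J_s(y)$ be the Jacobian of $y\mapsto E(Y_0\mid Y_{-s}=y)$.

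Convexity of $U$ gives $|\nabla\mathcal P_sg|\le\mathcal P_s|\nabla g|$. By (F1) and the spectral theorem, $E|\nabla\mathcal P_sg|^2\le e^{-2s/C_0}E|\nabla g|^2$. Taking $g$ linear, we see that $Z_s=J_s(Y_{-s})J_s(Y_{-s})^{\mathrm T}$ satisfies

$$0\preceq Z_s\preceq I,\qquad EZ_s\preceq e^{-2s/C_0}I. \tag{C.2}$$

For (ii), take $\Xi=\int_0^\infty J_s\,\mathrm ds$. The identity follows from $x=-\int_0^\infty\mathcal L\mathcal P_sx\,\mathrm ds$ and integration by parts. Linear $g$ gives $E\,\Xi=I$, and (C.2) gives the moment bound.

For (i), the martingale $E(Y_0\mid Y_r)$, $r\le0$, runs from $0$ at $r=-\infty$ to $Y_0$. Its bracket has density $2Z_{-r}$. The total bracket has mean $I$, and by (C.2) its Hilbert–Schmidt norm has second moment at most $4C_0^2d$.

Average $n$ independent copies of this martingale. The average ends at $\bar X$, and its total bracket satisfies the stated variance bound. Put $N_s=\|\sum_iZ_{i,s}\|_{\rm op}$, and reparametrize the average by the continuous, strictly increasing clock

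$$r\mapsto2n^{-2}\int_{-r}^\infty N_s\,\mathrm ds+e^r/n .$$

This gives $\Gamma_t\preceq I$ and $T=2n^{-2}\int_0^\infty N_s\,\mathrm ds+1/n$.

By (C.2), $Ee^{Z_s}\preceq(1+2e^{-2s/C_0})I$. The Golden–Thompson argument of Ahlswede & Winter (2002) then gives $E\exp(N_s-2ne^{-2s/C_0})\le d$. By Jensen's inequality,

$$E\exp\Big\{n^{-1/2}\int_0^{n^{1/2}}(N_s-2ne^{-2s/C_0})\,\mathrm ds\Big\}\le d .$$

Hence $\int_0^{n^{1/2}}N_s\,\mathrm ds\le(C_0+1)n$, except with probability $d\exp(-n^{1/2})$. Since $EN_s\le nde^{-2s/C_0}$, the rest of the integral is at most $n$, except with probability $Cd\exp(-cn^{1/2})$. When both bounds hold, $T\le t_0$. $\square$

### C.3. Proof of Lemma 3

(i) Bizeul et al. (2026) bound the splits in which one group is a single index. We derive the bound for all splits from (F1). Define the symmetric tensor-valued Appell polynomials by

$$\exp\{s^{\mathrm T}x-K(s)\}=\sum_{j\ge0}\langle\mathcal A_j(x),s^{\otimes j}\rangle .$$

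For $j\ge1$ and symmetric $S$, the polynomial $\langle\mathcal A_j,S\rangle$ has mean zero. Its $i$th partial derivative is $\langle\mathcal A_{j-1},S[e_i]\rangle$, where $e_i$ is a coordinate vector. Induction with (F1) gives $E\langle\mathcal A_j(X),S\rangle^2\le C_0^j\|S\|^2$.

Multiply the expansions at $s$ and $t$ and take expectations. The term of bidegree $(j,l)$ in $\exp\{K(s+t)-K(s)-K(t)\}$ is $\langle s^{\otimes j},H_{jl}t^{\otimes l}\rangle$, where $\|H_{jl}\|_{\rm op}\le C_0^{(j+l)/2}$.

Now take logarithms. For $j,l\ge1$, the $(j,l)$ split of $\kappa_{j+l}$ is a fixed finite linear combination of tensor products of the operators $H_{j'l'}$, composed on both sides with the orthogonal projections onto symmetric tensors. Its operator norm is therefore bounded.

The three sums defining $b(X)$ are $|\kappa_3[I]|^2$, $\|\kappa_3\|^2$ and $\langle\kappa_4[I],I\rangle$. Each is $O(d)$.

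(ii) We first show that contracting one index of $S$ with one index of $S'$ gives a tensor of norm at most $\|S\|_*\|S'\|_*$. Consider any split of the free indices into inputs and outputs. Each tensor has a free index and both groups are nonempty. Hence one tensor, say $S$, has an input, while the other has an output. First apply $S$, treating the contracted index as an output. Then apply $S'$, treating that index as an input. Tensoring with identities does not change operator norms, so the claim follows.

If $\Delta(\theta)\le1/2$, then $I/2\preceq\kappa_2(\theta)\preceq3I/2$. Standardizing $\mu_\theta$ and using (i) bounds $\|\kappa_k(\theta)\|_*$.

Repeated differentiation of $\nabla^2F=\kappa_2^{-1}$ expresses $\nabla^kF$ as a fixed finite sum of tensors. Each is built from $\kappa_2^{-1},\kappa_3,\ldots,\kappa_k$ by contractions of the kind just considered. This bounds $\|\nabla^kF\|_*$. Replacing one factor at a time bounds the change in $\nabla^4F$.

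In the same way, the standardized third and fourth cumulants of $X$ and of $PX$ change by at most $C\Delta(\theta)$ in $\|\cdot\|_*$. The expressions for the three sums in (i) then bound the change in $b$. $\square$

### C.4. Proof of Lemma 4

The moment bound follows from $\Gamma_t\preceq I$ and $\|S_t\|^2\le Cd$.

Fix a split of the indices of $L$, and write $\mathrm dL=\sum_jS_j\,\mathrm dM^j$ with rectangular matrices $S_j$. By assumption, $\sum_jS_jS_j^{\mathrm T}$ and $\sum_jS_j^{\mathrm T}S_j$ have bounded operator norms. Pass to the symmetric dilations $\bar L$ and $\bar S_j$, which have size at most $2d^4$. Then

$$\sum_{j,l}\Gamma_{jl}\bar S_j\bar S_l\preceq\sum_j\bar S_j^2\preceq CI .$$

For symmetric matrices, the second derivative of $\mathrm{tr}\exp(\bar L+sH)$ at $s=0$ is at most $\mathrm{tr}(e^{\bar L}H^2)$. By Itô's formula, $e^{-C\lambda^2t}\,\mathrm{tr}\exp(\lambda\bar L_t)$ is therefore a supermartingale for each $\lambda>0$. The maximal inequality bounds the probability for this split by $2d^4\exp(C\lambda^2t_0-\lambda u)$. Optimize over $\lambda$ and sum over the splits. $\square$

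### C.5. Proof of Lemma 5

The matrices $A^{1/2}\Sigma^{-1}A^{1/2}$ and $\Sigma^{-1/2}A\Sigma^{-1/2}$ have the same eigenvalues. We may thus assume that $\pi$ is isotropic.

Fix $B\succ0$. For $0\le s\le1$, define the probability measure

$$\mathrm d\pi_s=\exp\{\vartheta_s^{\mathrm T}y-sy^{\mathrm T}By/2-\ell(s)\}\,\mathrm d\pi,$$

where $\vartheta_s$ is chosen to make its mean zero. This choice is unique, and is smooth in $s$ by the implicit function theorem. Let $\Sigma_s$ be the covariance of $\pi_s$, and put

$$\omega_s=\|B^{1/2}\Sigma_sB^{1/2}\|,\qquad \omega=\max_{0\le s\le1}\omega_s .$$

Because the mean stays zero, the derivative of the log density is $-q_s/2$, where $q_s$ is the residual of $y^{\mathrm T}By$ after affine regression on $y$ under $\pi_s$. By (F2), $E_{\pi_s}q_s^2\le8\omega_s^2$. Also $\dot\Sigma_s=-E_{\pi_s}(yy^{\mathrm T}q_s)/2$. The Cauchy–Schwarz inequality and (F2) give

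$$\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|\le4\omega_s,\qquad \mathrm{tr}(B\dot\Sigma_s)\ge-4\omega_s^2. \tag{C.3}$$

The derivative of $\|\log\Sigma_s\|^2$ is $2\,\mathrm{tr}\{(\log\Sigma_s)\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\}$. Hence $\|\log\Sigma_s\|\le4s\omega$. The number $k_s$ of eigenvalues of $\Sigma_s$ exceeding $e^8$ is therefore at most $s^2\omega^2/4$.

By (F3), every eigenvalue of $B^{1/2}\Sigma_sB^{1/2}$ is at most $1/s$. This matrix is also bounded above by $e^8B$ plus a positive semidefinite matrix of rank $k_s$. By Weyl's inequality, its $(k_s+j)$th largest eigenvalue is at most $e^8$ times the $j$th largest eigenvalue of $B$. Consequently,

$$\omega_s^2\le e^{16}\|B\|^2+k_s/s^2\le e^{16}\|B\|^2+\omega^2/4 .$$

Taking the maximum over $s$ shows that $\omega\le C\|B\|$.

Since $\ell'(s)=-\mathrm{tr}(B\Sigma_s)/2$, the second inequality in (C.3) gives $\ell(1)\le-\mathrm{tr}(B)/2+C\|B\|^2$. The measure $\nu$ is centred, so

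$$D(\nu\|\pi)\ge E_\nu\log\frac{\mathrm d\pi_1}{\mathrm d\pi}\ge\tfrac12\mathrm{tr}\{B(I-A)\}-C\|B\|^2 .$$

By continuity this holds for all $B\succeq0$. Choose $B=(I-A)_+/(4C)$. $\square$

### C.6. Proof of Lemma 6

Assume $w\ne0$ and put $v=w/|w|$. Let $\nu^s$ be the tilt of $\nu$ by $\exp(sv^{\mathrm T}y)$, with covariance $A^s$. Lemma 3(i) gives $\|\partial_sA^s\|\le C\|A^s\|_{\rm op}^{3/2}$, a Hilbert–Schmidt form of the self-concordance in Bubeck & Eldan (2019). Thus $\|A^s-A\|\le Cs\le1/4$ for $0\le s\le c$. For these $s$,

$$E_{\nu^s}(v^{\mathrm T}z)\ge s/4,\qquad D(\nu^s\|\nu)\le s^2,\qquad E_{\nu^s}(z^{\mathrm T}Bz)\ge\mathrm{tr}(BA)-Cs\|B\| .$$

The mean of $\log(\mathrm d\pi/\mathrm d\nu)$ under $\nu$ is $-G$. Therefore

$$\log\frac{\mathrm d\pi}{\mathrm d\nu}=w^{\mathrm T}z+\tfrac12\{z^{\mathrm T}Bz-\mathrm{tr}(BA)\}-G .$$

It follows that

$$0\le D(\nu^s\|\pi)\le s^2-s|w|/4+Cs\|B\|+G .$$

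Since $w\ne0$, we have $G>0$. Take $s=\min(c,G^{1/2})$. $\square$

### C.7. Proof of Lemma 7

Up to time $\zeta$, Lemma 3(ii) applies to $X$ and to $PX$. The process $\theta_t$ has martingale differential $\nabla^2F_P\,P\,\mathrm dM_t$, so its bracket density is at most $CI$. Its drift $\nabla^3F_P[P\Gamma_tP]/2$ has norm at most $Cd^{1/2}$.

For $k=2,3,4$,

$$\mathrm d\kappa_k(\theta_t)=\kappa_{k+1}(\theta_t)[\mathrm d\theta_t]+\tfrac12\kappa_{k+2}(\theta_t)[\mathrm d\langle\theta\rangle_t].$$

The accumulated drift has Hilbert–Schmidt norm at most $Cd^{1/2}/n$. By Lemma 4, the martingale part stays below $n^{-1/4}$ in $\|\cdot\|_*$, except with probability $Cd^4\exp(-cn^{1/2})$. These constants use only $\Delta\le1/2$ and do not depend on $C_1$. Taking $C_1$ large enough proves the lemma. $\square$

### C.8. Proof of Lemma 8

Put $Y_i=(I-P)X_i$. Then

$$Q-f=\frac1n\sum_i(|Y_i|^2-f)+\frac1n\sum_{i\ne j}Y_i^{\mathrm T}Y_j. \tag{C.4}$$

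By (F2), the first term has variance at most $8f/n$.

For the first assertion, it suffices to consider constant $f$ and $f\to\infty$. The former case follows from Lyapunov's central limit theorem. In the latter, the kernel $H(x,y)=x^{\mathrm T}y$ is degenerate and satisfies

$$EH^2=f,\qquad EH^4\le Cf^2,\qquad E\{H(Y_1,x)H(Y_1,y)\}=H(x,y).$$

Theorem 1 of Hall (1984) gives asymptotic normality of the second term of (C.4), with variance $2f\{1+o(1)\}$, provided $(EH^2+n^{-1}EH^4)/(EH^2)^2\to0$. This ratio is at most $1/f+C/n$.

For the second assertion, it suffices to bound $E\{(Q-f)g(PS_n)\}$ for continuous $g$ with $|g|\le1$, where $S_m=X_1+\cdots+X_m$. By approximation we may take $\mu$ regular.

Let $\ell_m$ be the supremum of the Lipschitz constants of the functions $x\mapsto E\phi(x+S_m)$, over all $|\phi|\le1$. Lemma 1 gives $\ell_1\le Cd$. Let $h$ be one of these functions, let $|v|=1$, and put $\bar\Xi=k^{-1}\sum_{i\le k}\Xi(X_i)$. Lemma 2(ii) gives

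$$E\{v^{\mathrm T}\nabla h(x+S_k)\}=E\{h(x+S_k)\,v^{\mathrm T}S_k/k\}+E\{v^{\mathrm T}(I-\bar\Xi)\nabla h(x+S_k)\}.$$

Hence $\ell_{m+k}\le k^{-1/2}(1+C\ell_m)$. Take $k=\lceil n^{1/2}\rceil$ and iterate thirteen times. Since $d\le n^3$, we obtain $\ell_m\le Cn^{-1/4}$ for $m=1+13k$.

Delete from (C.4) the first sum and all pairs involving one of the last $m$ observations. The deleted terms have second moment at most $Cfm/n\le Cfn^{-1/2}$. Integrating out the last $m$ observations replaces $g(PS_n)$ by $h(S_{n-m})$, where $|\nabla h|\le\ell_m$ and $\nabla h=P\nabla h$.

Apply Lemma 2(ii) to $X_i$ in each remaining pair. With sums over distinct $i,j\le n-m$,

$$\Big|E\Big\{h(S_{n-m})\frac1n\sum_{i\ne j}Y_i^{\mathrm T}Y_j\Big\}\Big|\le\frac{\ell_m}nE\Big|\sum_{i\ne j}P\,\Xi(X_i)^{\mathrm T}Y_j\Big| .$$

Each summand on the right has mean zero given either $X_i$ or $X_j$, because $EY_j=0$, $E\,\Xi=I$ and $PY_j=0$. Its second moment is at most $Cf$, so the sum has second moment at most $Cn^2f$. The right-hand side is thus at most $Cf^{1/2}n^{-1/4}$. $\square$
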